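# Robust Mean Estimation in High Dimensions: Exact Minimax Error Without Knowing the Outlier Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a high-dimensional mean is considered when the covariance is bounded by $\sigma^2I$ and an unknown fraction $\epsilon$ of the datapoints is replaced by an adversary. A smooth objective in the weights of the datapoints is proposed, in which $\epsilon$ does not appear. For $\epsilon<0.3$, each of its stationary points is shown to have large-sample error at most
$$\sigma\left(\frac{\sqrt\epsilon}{1-\epsilon}+\sqrt{\frac{\epsilon}{1-\epsilon}}\right).$$
A lower bound that matches this as the dimension grows is proved for all estimators, including those that know $\epsilon$. This determines the minimax error at each such $\epsilon$ and shows that adapting to $\epsilon$ costs nothing. For $0.3\le\epsilon<1/2$, the same estimator is within 15% of the minimax error, and the ratio tends to one as $\epsilon\to1/2$. A near-linear time algorithm attains these bounds to any fixed precision, with sub-Gaussian sampling error.

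## I. Introduction

Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$ from $n$ samples, of which a fraction $\epsilon$ has been altered. When the covariance is at most $\sigma^2I$, the best possible error is of order $\sigma\sqrt{\epsilon/(1-2\epsilon)}$. Following [2], [3], the order $\sigma\sqrt\epsilon$ was attained for small $\epsilon$ in polynomial time [4], in near-linear time [5], [6], and with sub-Gaussian sampling error [6], [7]. Filters with breakdown point $1/2$ were given in [8], [9]. Chen, Sridharan and Steurer [10] obtained the optimal order for all $\epsilon<1/2$ from a sum-of-squares program that takes $\epsilon$ as an input. Their proof gives the bound $\sigma\sqrt{8\epsilon/(1-2\epsilon)}$.

In applications $\epsilon$ is seldom known. Deshmukh, Liu and Veeravalli [1] minimize the $\ell_p$-norm of an outlier indicator vector under a second moment constraint. Their main theorem [1, Theorem 3] gives error $O(\sigma\sqrt{\epsilon'})$ with probability $1-5\delta$, where $\epsilon'=\epsilon+O(d\log(d/\delta)/(n\delta^2))$ must stay below $1-1/\sqrt2\approx0.293$. Their algorithm does not use $\epsilon$ and takes near-linear time for $p=1$. Jain, Orlitsky and Ravindrakumar [11] remove the need for $\epsilon$ from any estimator at the cost of a factor 2, which is optimal for their black-box formulation.

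These results leave open what the best error actually is, and whether it increases when $\epsilon$ is unknown. The closest answer is due to Gupta, Hopkins and Price [12]. For known $\epsilon$ and large $d$, they show that the large-sample minimax error is $(2+O(\epsilon))\sigma\sqrt\epsilon$. This identifies the leading term as $\epsilon\to0$. Their estimator intersects confidence intervals over all directions and is not computationally efficient.

We answer both questions at each fixed $\epsilon<0.3$, which includes the whole range covered by the algorithm of [1]. As in [1], we penalize the outlier indicator vector instead of giving it a budget. As in [13], [9], [14], we analyze all stationary points of a nonconvex objective. The objective in those three works depends on $\epsilon$ and can have bad stationary points once $\epsilon\ge1/3$ [9]. Ours has none for any $\epsilon<1/2$.

*Contributions:*

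- We give an objective, free of $\epsilon$, whose stationary points satisfy an explicit error bound at all corruption levels $\epsilon<1/2$ simultaneously (Theorem 1).
- We prove that this bound is the exact high-dimensional minimax error for $\epsilon<0.3$ (Theorem 2). For larger $\epsilon$ we determine the minimax error only within a factor $1.15$.
- We attain the bound in near-linear time (Theorem 3). Relative to [1, Theorem 3], order-optimality becomes exact optimality, the breakdown point rises to $1/2$, and the sampling error becomes sub-Gaussian.

## II. Proposed optimization problem

The contamination model is that of [1].

**Definition 1** ($\epsilon$-corrupted sample). Let $\tilde y_1,\dots,\tilde y_n$ be i.i.d. from $P$. An adversary who sees them changes at most $\epsilon n$ of them arbitrarily. The result $y_1,\dots,y_n$ is an *$\epsilon$-corrupted sample* from $P$.

Most of our analysis is deterministic and uses the following notion.

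**Definition 2** (compatible mean). A vector $\mu$ is *$(\epsilon,\sigma)$-compatible* with $y_1,\dots,y_n$ if it is the mean of a distribution that has covariance at most $\sigma^2I$ and lies within total variation distance $\epsilon$ of their empirical distribution.

For weights $w\in(0,\infty)^n$, let
$$x_w=\frac{\sum_iw_iy_i}{\sum_iw_i},\qquad V_w=\frac1n\sum_{i=1}^nw_i(y_i-x_w)(y_i-x_w)^\top .$$
The outlier indicator vector of [1] is $h=\mathbf 1-w$, and the program there minimizes $\|h\|_p$ subject to a bound on $\lambda_{\max}(V_w)$. We replace the norm by a logarithmic barrier, and the constraint by a penalty on every eigenvalue:
$$\min_{w\in(0,\infty)^n}\ \Phi(w)+\operatorname{tr}g(V_w/\sigma^2),\tag{1}$$
where
$$\Phi(w)=\frac1n\sum_{i=1}^n(w_i-1-\log w_i),\qquad g(\lambda)=\begin{cases}0,&\lambda\le1,\\ \log\dfrac{\lambda}{\sqrt{2\lambda-1}},&\lambda>1.\end{cases}$$

The objective is continuously differentiable. Its stationary points are the solutions of
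$$w_i=\frac1{1+(y_i-x_w)^\top M(y_i-x_w)},\qquad M=\sigma^{-2}g'(V_w/\sigma^2).\tag{2}$$
In particular, $0\le h_i<1$ at such a point. The barrier is that of empirical likelihood [15], and weights of the form (2) occur in multivariate $t$ M-estimators [16]. The guarantees below come from the particular choice of $g$.

Define
$$r_0(\epsilon)=\frac{\sqrt\epsilon}{1-\epsilon}+\sqrt{\frac\epsilon{1-\epsilon}},\qquad r(\epsilon)=\begin{cases}r_0(\epsilon),&0<\epsilon\le0.3,\\ (1-2\epsilon)^{-1/2},&0.3<\epsilon<1/2.\end{cases}$$

**Theorem 1.** *Let $y_1,\dots,y_n\in\mathbb R^d$ and $\sigma>0$ be arbitrary. Problem (1) has a global minimizer. Every stationary point $w$ satisfies*
$$\|x_w-\mu\|_2\le\sigma r(\epsilon)$$
*for every $\epsilon\in(0,1/2)$ and every $(\epsilon,\sigma)$-compatible $\mu$.*

All proofs are in the Appendix. The idea here is to compare $w$ with the inlier weights in a $\chi^2$ distance, where [1] uses total variation. By (2), $1/w_i$ is quadratic in $y_i$, so this distance is controlled by the second moments of the inliers. The result is a single quadratic inequality for the error. It gives a finite bound for every $\epsilon<1/2$ because $\lambda g'(\lambda)<1/2$.

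For the converse, let $\mathcal R_{n,d}(\epsilon,\delta)$ be the infimum of all $R$ for which some estimator has error at most $\sigma R$ with probability at least $1-\delta$. This is required for every $P$ with covariance at most $\sigma^2I$ and every adversary in Definition 1. The estimator may know $\epsilon$ and use unlimited computation.

**Theorem 2.** *For $d\ge2$ and $\epsilon,\delta\in(0,1/2)$,*
$$\liminf_{n\to\infty}\mathcal R_{n,d}(\epsilon,\delta)\ge\max\left\{\sqrt{1-\frac2d}\;r_0(\epsilon),\ \sqrt{\frac{2\epsilon}{1-2\epsilon}}\right\}.$$

The second term is the standard two-point bound (see [9], [10]). For the first term we place the candidate means on a simplex, as in [12]. Our corrupted distribution, however, is a product measure with covariance $\sigma^2I/(1-\epsilon)$. Deleting the points that are unusual in any one coordinate lowers the variance of all other coordinates to $\sigma^2$.

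**Remark 1.** As $d\to\infty$, the lower bound equals $r(\epsilon)$ for $\epsilon\le0.3$, and it exceeds $r(\epsilon)/1.15$ for all larger $\epsilon$. Indeed, for $0.3<\epsilon\le0.38$ and $y=\epsilon/(1-\epsilon)\in[3/7,19/31]$,
$$r_0^2/r^2=y(1-y)(1+\sqrt{1-\epsilon})^2\ge\tfrac{228}{961}\cdot3.19>1.15^{-2}.$$
For $\epsilon\ge0.38$, the second term is $\sqrt{2\epsilon}\,r(\epsilon)$, and $2\epsilon\ge0.76>1.15^{-2}$. The factor $\sqrt{2\epsilon}$ tends to one at the breakdown point.

**Remark 2.** Adaptation is not free in one dimension. The two distributions that put mass $1-\epsilon$ at $0$ and mass $\epsilon$ at one of $\pm\sigma/\sqrt{\epsilon(1-\epsilon)}$ have variance $\sigma^2$ and total variation distance $\epsilon$. An estimator that is consistent on clean data therefore has worst-case limiting error at least $2\sigma\sqrt{\epsilon/(1-\epsilon)}$. With $\epsilon$ known, $(1+O(\epsilon))\sigma\sqrt{2\epsilon}$ is attainable [12].

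## III. Algorithm

### A. Multiplicative descent on the weights

By Theorem 1, a local method suffices. To avoid eigendecompositions, we replace $g'$ by a nearby rational function. Given a precision $\eta\in(0,1/10]$, set
$$\xi=\frac{\eta^2}{100},\quad D=2\sqrt{\frac{nd}\xi},\quad L=2+\log(34D^2),\quad\theta=\frac{\xi}{20nd},\quad\omega=\frac\xi{50},$$
$$k=\left\lceil\frac{\log(1/\theta)}{2\omega^2}\right\rceil,\quad\beta=\frac{\xi^4}{kL},\quad\gamma=\frac\beta{200k},\quad T=1+\left\lceil\frac{2L\log(nL)}{\gamma\beta}\right\rceil .$$

In the variable $u=2\lambda/(1+2\lambda)$, we have $g'(\lambda)=F(u)/(1+2\lambda)$. Here
$$F(u)=1-\frac{2(1-u)^2}{u(2u-1)}\quad\text{on }[2/3,1],$$
and we put $F=0$ to the left of this interval and $F=1$ to the right. Define the Bernstein polynomial $\pi$ and the penalty $\tilde g$ by
$$\pi(u)=\theta+\sum_{j=0}^k\sqrt{F(j/k+\omega)}\binom kju^j(1-u)^{k-j},\qquad\tilde g'(\lambda)=\frac{\pi(u)^2}{1+2\lambda},\qquad\tilde g(0)=0.$$

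> **Algorithm 1: Robust mean estimation via barrier reweighting**
>
> **Inputs:** datapoints $y_1,\dots,y_n$, scale $\sigma$, precision $\eta$, failure probability $\delta$.
>
> **Initialize:** Subtract the coordinate-wise median from the data and multiply by $\sqrt{1-2\xi}/\sigma$. Replace each point of norm greater than $D$ by $0$. Set $w_i=1/(34D^2)$ for all $i$.
>
> **Repeat** at most $T$ times:
>
> *Step 1.* For the scores $s_i=(y_i-x_w)^\top\tilde g'(V_w)(y_i-x_w)$, compute estimates with $|\hat s_i-s_i|\le\beta s_i/8$. Put $\hat\rho_i=w_i(1+\hat s_i)-1$.
>
> *Step 2.* Stop if
> $$\frac1n\sum_i\min\{\hat\rho_i^2,|\hat\rho_i|\}\le\beta\Big(\Phi(w)+\frac1n\sum_iw_i\hat s_i+\frac1n\Big).$$
> Otherwise set $w_i\leftarrow w_i(1-\gamma\min\{\hat\rho_i,1\})$ for all $i$.
>
> **Output:** $\hat x=x_w$, mapped back to the original coordinates.

**Theorem 3.** *Let $\eta\in(0,1/10]$ and $\delta\in(0,1/2)$. Algorithm 1 can be implemented with $nd\cdot\operatorname{poly}(1/\eta,\log(nd/\delta))$ arithmetic operations so that the following hold.*

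*1) For any data, with probability at least $1-\delta$,*
$$\|\hat x-\mu\|_2\le(1+\eta)\,\sigma\,r\big((1+\eta)\epsilon\big)$$
*for every $\epsilon\in[1/n,1/2-\eta]$ and every $(\epsilon,\sigma)$-compatible $\mu$.*

*2) Let $P$ have mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. For an absolute constant $C$, put*
$$\alpha=C\,\frac{\operatorname{tr}\Sigma/\sigma^2+\log(4/\delta)}{\eta^3n},$$
*and suppose that $\epsilon\ge0$ and $\epsilon'=\epsilon+\alpha\le1/2-\eta$. Run the algorithm with scale $(1+\eta)\sigma$ on an $\epsilon$-corrupted sample from $P$. Then, with probability at least $1-2\delta$,*
$$\|\hat x-\mu\|_2\le(1+\eta)^2\sigma\,r\big((1+\eta)\epsilon'\big)+\sigma\sqrt\alpha .$$

The proof has two parts. While the stopping test fails, the smoothed objective decreases geometrically. When the test succeeds, the inequality behind Theorem 1 holds up to a small multiple of $\epsilon$. The test is relative to the size of the objective, so the running time does not grow as $\epsilon\to0$.

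**Remark 3.** Let $n\to\infty$ and then $\eta\to0$. For $\epsilon<0.3$, Theorems 2 and 3 give
$$\sqrt{1-2/d}\;r_0(\epsilon)\le\liminf_n\mathcal R_{n,d}(\epsilon,\delta)\le\limsup_n\mathcal R_{n,d}(\epsilon,\delta)\le r_0(\epsilon).$$
For fixed $\eta$, the bound in part 2 has the sub-Gaussian order $\sigma\sqrt\epsilon+\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt{\log(1/\delta)/n}$.

### B. Computing the scores in Step 1

Let $H=I+2V_w$. Then $H=A^\top A$, where $A$ consists of the identity matrix stacked on the rows $\sqrt{2w_i/n}\,(y_i-x_w)^\top$. Hence
$$s_i=\big\|AH^{-1}\pi(I-H^{-1})(y_i-x_w)\big\|_2^2.\tag{3}$$
As in [5], one random projection estimates all $n$ norms. The matrix $H$ may be ill-conditioned, but the objective allows it only $O(L)$ large eigenvalues. Conjugate gradients therefore applies $H^{-1}$ in near-linear time (Lemma 5).

### C. Complexity analysis

There are at most $T$ rounds. Each uses $O(\beta^{-2}\log(nT/\delta)\,k(k+L))$ matrix-vector products of cost $O(nd)$. All these parameters are polynomial in $1/\eta$ and $\log(nd/\delta)$. We count exact arithmetic operations. The exponents are large, and we make no claim about practical speed.

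**Table I. Large-sample guarantees in high dimension**

| Method | Time | Error divided by $\sigma$ | Range of $\epsilon$ | Uses $\epsilon$ |
|---|---|---|---|---|
| $\ell_1$ minimization [1] | $\tilde O(nd)$ | $O(\sqrt\epsilon)$ | $<1-1/\sqrt2$ | No |
| Sum of squares [10] | polynomial | $\sqrt{8\epsilon/(1-2\epsilon)}$ | $<1/2$ | Yes |
| Enclosing ball [12] | not efficient | $(2+O(\epsilon))\sqrt\epsilon$ | $\le1/3$ | Yes |
| Algorithm 1 | $\tilde O(nd)$ | $r(\epsilon)$, to any fixed precision (Theorem 3) | $<1/2$ | No |

## IV. Conclusion

For $\epsilon<0.3$, the high-dimensional minimax error under bounded covariance is $\sigma r_0(\epsilon)$. One estimator attains it at all these corruption levels, has breakdown point $1/2$, and can be approximated in near-linear time. The formula $r_0$ cannot remain valid up to $1/2$, since it stays bounded there. The exact error between $0.3$ and $1/2$ remains open within the factor $1.15$ of Remark 1.

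## Appendix

### A. Technical preliminaries

Vector norms are Euclidean. A bar denotes an average over $i=1,\dots,n$, and $v^{\otimes2}=vv^\top$.

Let $P$ have mean $\mu$ and covariance at most $\sigma^2I$. We call $c\in[0,1]^n$ *inlier weights of level $\epsilon$* if
$$\bar c=q:=1-\epsilon\qquad\text{and}\qquad P\ge\frac1n\sum_ic_i\delta_{y_i}.$$
If $\mu$ is $(\epsilon,\sigma)$-compatible, such weights exist: take the common part of $P$ and the empirical distribution, and scale it down to mass $q$. Decreasing inlier weights gives inlier weights of a higher level.

Fix such weights and any $w\in(0,\infty)^n$. Write $x=x_w$ and $V=V_w$, and put
$$m=\frac1{qn}\sum_ic_iy_i,\qquad a=\sqrt q\,(m-x),\qquad z=\sqrt{q/\epsilon}\,(\mu-m).$$
The remaining part of $P$ has mass $\epsilon$ and mean $m+(\mu-m)/\epsilon$. The law of total covariance gives $\frac1n\sum_ic_i(y_i-m)^{\otimes2}+zz^\top\preceq\sigma^2I$. Therefore
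$$\sqrt q\,(\mu-x)=a+\sqrt\epsilon z,\qquad\|z\|\le\sigma,\qquad\frac1n\sum_ic_i(y_i-x)^{\otimes2}\preceq\sigma^2I-zz^\top+aa^\top.\tag{4}$$

Let $K$ be obtained from $V$ by raising all eigenvalues below $1$ to $1$. Define
$$\chi_i=\frac{c_i}{w_i}-2c_i+w_i\ge\frac{(c_i-w_i)^2}{w_i}.$$
Since $\sqrt q\,a=\frac1n\sum_i(c_i-w_i)(y_i-x)$, Cauchy–Schwarz gives $q\langle v,a\rangle^2\le\bar\chi\,v^\top Kv$ for all $v$. Taking $v=K^{-1}a$ yields a form of the Hammersley–Chapman–Robbins inequality:
$$q\,a^\top K^{-1}a\le\bar\chi.\tag{5}$$

Finally, for a matrix $N\succeq0$, put $s_i=(y_i-x)^\top N(y_i-x)$ and $\rho_i=w_i(1+s_i)-1$. Direct substitution gives
$$\chi_i=1-c_i+(c_i-w_i)s_i+\rho_i\frac{w_i-c_i}{w_i},\tag{6}$$
and (4) gives
$$\frac1n\sum_i(c_i-w_i)s_i\le a^\top Na-z^\top Nz-\operatorname{tr}N(V-\sigma^2I).\tag{7}$$

### B. Technical Lemmas

**Lemma 1.** *Let $\epsilon\in(0,1/2)$, $q=1-\epsilon$, $K\succeq I$ and $M=g'(K)$. If $\|z\|\le1$ and*
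$$a^\top(qK^{-1}-M)a+z^\top Mz+\operatorname{tr}M(K-I)\le\epsilon,\tag{8}$$
*then $\|a+\sqrt\epsilon z\|^2\le q\,r(\epsilon)^2$.*

*Proof.* Work in an eigenbasis of $K$, with eigenvalues $\kappa_j$. Put
$$t_j=\kappa_jg'(\kappa_j)=\frac{\kappa_j-1}{2\kappa_j-1}\in[0,1/2),\qquad\text{so that}\qquad\kappa_j=\frac{1-t_j}{1-2t_j}.$$
Let $t=\max_jt_j$ and $\kappa=\max_j\kappa_j$. The trace in (8) equals $\sum_jt_j^2/(1-t_j)$. Hence
$$0\le\sum_j\frac{(q-t_j)a_j^2+t_jz_j^2}{\kappa_j}\le B:=\epsilon-\frac{t^2}{1-t}.\tag{9}$$

*Reduction to a scalar inequality.* Define
$$E(t)=\frac{1+q-2t}{(1-2t)(q-t)}=\frac1{1-2t}\Big(2+\frac\epsilon{q-t}\Big).$$
This function increases in both $t$ and $\epsilon$, and $1+tE(t)=q\kappa/(q-t)$. Suppose that $\tau>0$ satisfies
$$\tau^2\ge E(t)(\tau t+\epsilon q\kappa).\tag{10}$$
By monotonicity, (10) also holds with each $(t_j,\kappa_j)$ in place of $(t,\kappa)$. Set
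$$A_j=\frac{q-t_j}{q\kappa_j},\qquad Z_j=\frac{t_j}{q\kappa_j}+\frac\epsilon\tau.$$
Then
$$\frac1{A_j}+\frac\epsilon{Z_j}=1+t_jE(t_j)+\tau-\frac{\tau^2t_j}{\tau t_j+\epsilon q\kappa_j}\le1+\tau.$$
By Cauchy–Schwarz, $(a_j+\sqrt\epsilon z_j)^2\le(1+\tau)(A_ja_j^2+Z_jz_j^2)$. Summing, and using (9) and $\|z\|\le1$, we get
$$\|a+\sqrt\epsilon z\|^2\le U:=(1+\tau)\Big(\frac Bq+\frac\epsilon\tau\Big).$$
It remains to find $\tau$ satisfying (10) and $U\le q\,r(\epsilon)^2$.

*Case 1: $\epsilon\le0.3$.* Here $B\ge0$ forces $t<0.42$. Take
$$\tau=\max\{\sqrt q,\tau_0\},\qquad\tau_0=\frac{5+27t^2}{6(1-2t)}.$$
Condition (10) is preserved when $\tau$ increases or $\epsilon$ decreases, so it suffices to check it for $\tau_0$ and $\epsilon=0.3$. After multiplication by $360(1-2t)^2(0.7-t)$, the difference of its two sides is
$$\begin{aligned}&(5+27t^2)^2(7-10t)-(17-20t)\big(6t(5+27t^2)+7.56(1-t)\big)\\&\quad=46.48-480.28t+2338.8t^2-5454t^3+8343t^4-7290t^5\\&\quad=(6-38t+72t^2)^2+(10.48-24.28t)+30.8t^2+18t^3+t^4(3159-7290t).\end{aligned}$$
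All decimals are exact, and each term in the last line is nonnegative on $[0,0.42]$. Thus (10) holds.

Since $q\,r_0(\epsilon)^2=\epsilon(1+\sqrt q)^2/q$, we have
$$U-q\,r_0(\epsilon)^2=\frac{1+\tau}q\left(\frac{\epsilon(\tau-\sqrt q)^2}{\tau(1+\tau)}-\frac{t^2}{1-t}\right).$$
This is nonpositive if $\tau=\sqrt q$. Otherwise $\tau=\tau_0$, and $\sqrt q>5/6$ gives
$$0\le\tau-\sqrt q\le\frac{t(10+27t)}{6(1-2t)}.$$
It then suffices to show that the following polynomial is nonnegative:
$$\begin{aligned}&(5+27t^2)(11-12t+27t^2)-0.3(1-t)(10+27t)^2\\&\quad=(5-19.2t)^2+t^2(6.66-105.3t+729t^2).\end{aligned}$$
The last quadratic has negative discriminant, which completes this case.

*Case 2: $\epsilon>0.3$.* Put $u=1-2\epsilon$ and $v=1-2\min\{t,\epsilon\}$. Choose $\tau$ by
$$1+\tau=\frac{q\kappa(1+v)}{q-t},\qquad\text{that is,}\qquad\tau=tE(t)+\frac{q\kappa v}{q-t}.$$
Condition (10) becomes $\tau v\ge\epsilon(q-t)E(t)$. Since $v\ge q-t$, it follows from
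$$q\kappa v^2\ge(\epsilon-t)(q-t)^2E(t).$$
This is clear for $t\ge\epsilon$. For $t<\epsilon$, the left side is $qv(1+v)/2\ge v(1+v)/4$, and the right side is $(v^2-u^2)(q+v)/(4v)\le v(1+v)/4$.

Next, $q/(q-t)\ge1/(1-t)$ gives $1+\tau\ge(1+v)/(1-2t)\ge(1+v)/v$. Thus $1/\tau\le v$, and
$$U\le(1+v)\Big(\frac{\kappa B}{q-t}+\epsilon\Big),\qquad\text{where}\qquad\frac{\kappa B}{q-t}=\frac\epsilon u-\frac{(\epsilon-t)^2}{u(1-2t)(q-t)}.$$
Let $b=v-u$ and $W=v(v+u)$. For $t<\epsilon$ the subtracted term equals $b^2/(2uW)$, and for $t\ge\epsilon$ we have $b=0$. In both cases,
$$2uU\le(1+v)\Big(1-u^2-\frac{b^2}W\Big)=1+u-\frac{b^2-2uvb+(1+v)u^2W}{W}.$$
Since $(1+v)W\ge v^2$, the last numerator is at least $(b-uv)^2$. Hence $U\le(1+u)/(2u)=q/(1-2\epsilon)$. ∎

**Lemma 2.** *In the setting of Theorem 3, part 2, the following holds with probability at least $1-\delta$. Some $\mu'$ with $\|\mu'-\mu\|\le\sigma\sqrt\alpha$ is $(\alpha,(1+\eta)\sigma)$-compatible with $\tilde y_1,\dots,\tilde y_n$.*

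Statements of this type appear in [7], [14]. We need the factor $1+\eta$, so we include a proof. It uses the duality argument of [7] and a random rounding in the spirit of [6].

*Proof.* Assume $\mu=0$ and $\sigma=1$, and put $\ell=(\operatorname{tr}\Sigma+\log(4/\delta))/n$. Let $\varphi$ be $\Lambda$-Lipschitz with $|\varphi|\le b$ and $\varphi(0)=0$. With probability at least $1-\delta/2$,
$$\sup_{\|v\|=1}\Big(\frac1n\sum_i\varphi(\langle v,\tilde y_i\rangle)-\mathsf E\varphi(\langle v,\tilde y_1\rangle)\Big)\le C_0(\Lambda\sqrt\ell+b\ell).\tag{11}$$
Indeed, symmetrization and contraction bound the expected supremum by $2\Lambda\sqrt{\operatorname{tr}\Sigma/n}$. Each $\varphi(\langle v,\tilde y_i\rangle)$ has variance at most $\Lambda^2$, so Bousquet's inequality gives (11) [20, Chapters 11 and 12].

Put $R=36/\alpha$, so that $R\ell=36\eta^3/C$. Apply (11) to $\varphi(s)=\min\{s^2,R/\eta\}$. For $C$ large enough,
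$$\frac1n\sum_i\min\{\langle v,\tilde y_i\rangle^2,R/\eta\}\le1+\eta/4\quad\text{for all unit }v.$$

Let $Z\succeq0$ have trace one and eigenpairs $(\lambda_j,v_j)$. With independent uniform signs, $v=\sum_j\pm\sqrt{\lambda_j}v_j$ is a unit vector. For fixed $y$, the variable $G=\langle v,y\rangle^2$ satisfies $\mathsf EG=y^\top Zy$ and $\mathsf EG^2\le3(\mathsf EG)^2$. The inequality $\min\{G,b\}\ge G-G^2/(4b)$ gives
$$\mathsf E\min\{G,R/\eta\}\ge(1-3\eta/4)\min\{y^\top Zy,R\}$$
when $y^\top Zy\le R$. The other case follows by shrinking $y$. Hence $\frac1n\sum_i\min\{\tilde y_i^\top Z\tilde y_i,R\}\le1+2\eta$ for every such $Z$.

Apply the minimax theorem to $\frac1n\sum_i\big(c_i\tilde y_i^\top Z\tilde y_i+(1-c_i)R\big)$. It gives $c\in[0,1]^n$ with
$$\lambda_{\max}\Big(\frac1n\sum_ic_i\tilde y_i\tilde y_i^\top\Big)+R(1-\bar c)\le1+2\eta.$$
The distribution $\frac1n\sum_ic_i\delta_{\tilde y_i}+(1-\bar c)\delta_0$ has covariance at most $(1+\eta)^2I$. Its distance from the empirical distribution is at most $2/R\le\alpha$.

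Let $\mu'$ be its mean. Apply (11) again, with $\varphi$ the projection onto $[-\sqrt R,\sqrt R]$. Since $|s-\varphi(s)|\le s^2/\sqrt R$, every unit $v$ satisfies
$$\langle v,\mu'\rangle\le\frac1n\sum_i\varphi(\langle v,\tilde y_i\rangle)+(1-\bar c)\sqrt R+\frac2{\sqrt R}\le\frac5{\sqrt R}+C_0(\sqrt\ell+\sqrt R\,\ell).$$
For $C$ large enough, this is at most $6/\sqrt R=\sqrt\alpha$. ∎

**Lemma 3.** *The smoothed penalty has the following properties.*

*(a) $g'(\lambda)\le\tilde g'(\lambda)\le g'(\lambda)+\xi/(1+2\lambda)\le2$ for $\lambda\ge0$, and $\tilde g'\le\xi/(nd)$ on $[0,1-\xi]$.*

*(b) $\lambda^{-2k}\tilde g'(\lambda)$ is nonincreasing, and $\lambda\tilde g'(\lambda)$ is nondecreasing.*

*(c) $\lambda\tilde g'(\lambda)/(3k)\le\tilde g(\lambda)\le L\lambda\tilde g'(\lambda)$ for $0\le\lambda\le D^2$.*

*Proof.* The function $F$ is nondecreasing, $14$-Lipschitz, and takes values in $[0,1]$. By Hoeffding's inequality, a binomial proportion from $k$ trials deviates from its mean by more than $\omega$ in a given direction with probability at most $\theta$. Thus
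$$\sqrt{F(u)}\le\pi(u)\le\sqrt{F(u+2\omega)}+2\theta,$$
and $F\le\pi^2\le F+28\omega+8\theta\le F+\xi$. If $\lambda\le1-\xi$, then $u\le2/3-2\xi/9\le2/3-2\omega$, so $\pi(u)\le2\theta$. This proves (a).

The function $\pi(u)$ is a nonnegative combination of the terms $(2\lambda)^j/(1+2\lambda)^k$ with $0\le j\le k$. It is nondecreasing because $F$ is. Since $\lambda\tilde g'(\lambda)=u\pi(u)^2/2$, (b) follows.

Integrating the first statement of (b) gives the lower bound in (c). For the upper bound, monotonicity of $\pi$ gives
$$\tilde g(\lambda)\le\tfrac12\pi(u)^2\log(1+2\lambda)\le(1+\log(1+2\lambda))\,\lambda\tilde g'(\lambda).\qquad∎$$

For an iterate $w$ of Algorithm 1, write $V=V_w$ and $\rho_i=w_i(1+s_i)-1$. With $\psi(\rho)=\min\{\rho^2,|\rho|\}$, define
$$\zeta=\frac1n\sum_i\psi(\rho_i),\qquad\nu=\frac1n\sum_iw_is_i=\operatorname{tr}V\tilde g'(V),$$
$$S=\Phi(w)+\nu+\frac1n,\qquad J=\Phi(w)+\operatorname{tr}\tilde g(V)+\frac1n.$$

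**Lemma 4.** *As long as Step 1 meets its accuracy requirement, the iterates satisfy $1/(34D^2)\le w_i\le1$ and $J\le L$. If it always does, the stopping test succeeds within $T$ rounds, and then $\zeta\le2\beta S\le6\xi^4$.*

*Proof.* Since $\hat\rho_i\ge w_i-1$, an updated weight is at most $w_i(1+\gamma(1-w_i))\le1$. Also $\hat s_i\le2s_i\le16D^2$. A weight can therefore decrease only if it exceeds $1/(17D^2)$, and it then loses less than half its value. This proves the bounds on $w_i$. They imply $V\preceq D^2I$, so Lemma 3(c) gives $J/L\le S\le3kJ$. Initially $V\preceq I/34$, and $J\le L$ by Lemma 3(a).

Let $\hat\zeta$ and $\hat S$ be computed from the estimated scores. We have
$$\frac1n\sum_i|\hat\rho_i-\rho_i|\le\frac{\beta S}8,\qquad|\hat\zeta-\zeta|\le\frac{\beta S}4,\qquad|\hat S-S|\le\frac S8.$$
So a successful test implies $\zeta\le2\beta S$, and a failed test implies $\hat\zeta\ge7\beta S/8$.

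Consider an update $w_i'=w_i(1+f_i)$, where $f_i=-\gamma\min\{\hat\rho_i,1\}$. Put $\Delta=\frac1n\sum_iw_if_i(y_i-x_w)^{\otimes2}$. Then $-\gamma V\preceq\Delta\preceq\gamma V$. Recentering can only decrease a second moment matrix, so $V_{w'}\preceq V+\Delta$.

Restrict to the range of $V$. For $t\in[0,1]$, write $V_t=V+t\Delta$ and $\Delta=V_t^{1/2}GV_t^{1/2}$, where $G$ has operator norm at most $2\gamma$. In an eigenbasis of $V_t$, the Daleckii–Krein formula [17, Chapter V] gives
$$\frac{d^2}{dt^2}\operatorname{tr}\tilde g(V_t)=\sum_{j,l}\frac{\tilde g'(\lambda_j)-\tilde g'(\lambda_l)}{\lambda_j-\lambda_l}\lambda_j\lambda_lG_{jl}^2,$$
where the quotient is read as a derivative at equal arguments. For $\lambda_j\ge\lambda_l$, Lemma 3(b) and Bernoulli's inequality bound the quotient by $2k\tilde g'(\lambda_j)/\lambda_j$. The sum is therefore at most
$$16k\gamma^2\sum_j\lambda_j\tilde g'(\lambda_j)\le16k\gamma^2(1+\gamma)^{2k+1}\nu\le44k\gamma^2S.$$
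Here we used $V_t\preceq(1+\gamma)V$ and Lemma 3(b) again.

The map $\operatorname{tr}\tilde g$ is monotone, and $-\log(1+f)\le-f+f^2$ for $|f|\le1/2$. Hence the new value $J'$ satisfies
$$\begin{aligned}J'-J&\le\frac1n\sum_i(\rho_if_i+f_i^2)+22k\gamma^2S\\&\le-\gamma(1-\gamma)\hat\zeta+\frac{\gamma\beta S}8+22k\gamma^2S\le-\frac{\gamma\beta S}2\le-\frac{\gamma\beta J}{2L}.\end{aligned}$$
Since $1/n\le J\le L$, there are at most $T-1$ updates. Finally, $2\beta S\le6\beta kL=6\xi^4$. ∎

**Lemma 5.** *If $w\in(0,1]^n$ and $J\le L$, then Step 1 can be carried out with failure probability $\delta/T$ in $O(nd\,\beta^{-2}\log(nT/\delta)\,k(k+L))$ operations.*

*Proof.* Draw a fresh normalized random sign matrix $\Pi$ with $O(\beta^{-2}\log(nT/\delta))$ rows. With probability at least $1-\delta/T$, it preserves the $n$ squared norms in (3) within a factor $1\pm\beta/16$ [18]. It therefore suffices to compute $\Pi AH^{-1}\pi(I-H^{-1})$, which takes $k+1$ solves in $H$ per row.

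We have $\operatorname{tr}g(V)\le J\le L$ and $g(2)>1/7$. Thus the eigenvalues of $H$ lie in $[1,5]$, apart from at most $7L$ larger values $\lambda_l$. After $m$ steps, the relative $H$-norm error of conjugate gradients is at most the maximum of $|p|$ on the spectrum, for any polynomial $p$ of degree at most $m$ with $p(0)=1$. As in [19], take
$$p(\lambda)=(1-\lambda/5)^j\prod_l(1-\lambda/\lambda_l).$$
The error is then at most $(4/5)^j$ after $j+\lceil7L\rceil$ steps, each of cost $O(nd)$.

As a polynomial in $H^{-1}$, $\pi(I-H^{-1})$ has coefficients of total absolute value at most $1+3^k$. Moreover, $I\preceq H\preceq(1+2D^2)I$, $\|\Pi\|_F^2=n+d$, and
$$s_i\ge\frac{\theta^2\|y_i-x_w\|^2}{1+2D^2}.$$
The inexact solves thus change each score by at most $e^{O(k+L)}(4/5)^js_i$. This is below $\beta s_i/16$ for some $j=O(k+L)$. ∎

### C. Proof of Theorem 1

Rescale so that $\sigma=1$. Since $g\ge0$ and $\Phi$ has compact sublevel sets in $(0,\infty)^n$, a minimizer exists. Since $\sum_iw_i(y_i-x_w)=0$, we have $\partial V_w/\partial w_i=\frac1n(y_i-x_w)^{\otimes2}$, which gives (2).

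Let $w$ be stationary, and take inlier weights of level $\epsilon$ for $\mu$. Use (6) and (7) with $N=M=g'(V)=g'(K)$. By (2), all $\rho_i$ vanish. Also $M(V-I)=M(K-I)$. Together with (5), this gives
$$q\,a^\top K^{-1}a\le\bar\chi\le\epsilon+a^\top Ma-z^\top Mz-\operatorname{tr}M(K-I).$$
This is (8). Lemma 1 and (4) now give $\|\mu-x_w\|\le r(\epsilon)$. ∎

### D. Proof of Theorem 2

Take $\sigma=1$, fix $\epsilon_1\in(0,\epsilon)$, and put $q_1=1-\epsilon_1$.

Suppose that finitely many distributions $P_j$, each with covariance at most $I$, lie within total variation distance $\epsilon_1$ of one distribution $Q$. Using a maximal coupling, the adversary can turn a sample from $P_j$ into a sample from $Q$. This needs more than $\epsilon n$ changes with probability at most $e^{-2n(\epsilon-\epsilon_1)^2}$. Suppose also that every ball of radius $R$ contains at most half of the means. Averaging over $j$ shows that any estimator has error greater than $R$ with probability at least $1/2-o(1)>\delta$ under some $P_j$.

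For the first bound, let $Q$ have i.i.d. coordinates, equal to $\sqrt{\epsilon_1}/q_1$ with probability $q_1$ and to $-1/\sqrt{\epsilon_1}$ otherwise. Each coordinate has mean $0$ and variance $1/q_1$. To sample from $P_j$, for $1\le j\le d$, draw $X\sim Q$. If $X_j<0$, replace the whole vector by
$$\Big(\frac{\sqrt{\epsilon_1}}{q_1}+\frac1{\sqrt{\epsilon_1q_1}}\Big)e_j.$$
Then $\mathrm{TV}(P_j,Q)\le\epsilon_1$.

Under $P_j$, coordinate $j$ takes two values at distance $1/\sqrt{\epsilon_1q_1}$, with probabilities $q_1$ and $\epsilon_1$. It has variance $1$ and mean $r_0(\epsilon_1)$. Coordinate $l\ne j$ equals $X_l\mathbf 1\{X_j>0\}$. It has mean $0$ and variance $1$, and it is uncorrelated with every other coordinate. Thus $P_j$ has covariance $I$ and mean $r_0(\epsilon_1)e_j$.

Any $m$ of these means have average squared distance at least $r_0(\epsilon_1)^2(1-1/m)$ from any point. A ball of radius less than $r_0(\epsilon_1)\sqrt{1-2/d}$ therefore contains at most $d/2$ of them.

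For the second bound, let $P_\pm$ put mass $1-2\epsilon_1$ at $0$ and mass $2\epsilon_1$ at $\pm e_1/\sqrt{2\epsilon_1(1-2\epsilon_1)}$. Let $Q=(P_++P_-)/2$. The covariances of $P_\pm$ are at most $I$, their distances to $Q$ equal $\epsilon_1$, and their means are $\pm\sqrt{2\epsilon_1/(1-2\epsilon_1)}\,e_1$.

Letting $\epsilon_1\uparrow\epsilon$ proves both bounds. ∎

### E. Proof of Theorem 3

Lemmas 4 and 5 give the running time. They also show that, with probability at least $1-\delta$, the algorithm stops at a point $w$ with $\zeta\le2\beta S\le6\xi^4$. The rest of the proof of part 1 is deterministic.

Fix $\epsilon\in[1/n,1/2-\eta]$ and a compatible $\mu$, with its distribution $P$. We work in the coordinates of the algorithm, in which $P$ has covariance at most $(1-2\xi)I$.

*Inlier weights.* By Chebyshev's inequality, in each coordinate fewer than half of the datapoints are farther than $\eta^{-1/2}$ from the corresponding coordinate of $\mu$. The median is at the origin, so $\|\mu\|\le\sqrt{d/\eta}\le D/2$. The points replaced during initialization therefore carry $P$-mass at most $4d/D^2=\xi/n\le\xi\epsilon$. Also, at most a fraction $\zeta/\xi^2$ of the indices have $\rho_i<-\xi$.

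Set the inlier weights of both groups to zero, and scale the others down if necessary. We obtain inlier weights $c$ of level
$$\epsilon_1=(1+\xi)\epsilon+\zeta/\xi^2\le\epsilon+\xi.\tag{12}$$
Define $q_1=1-\epsilon_1$, $a$, $z$, $K$ and $\chi_i$ from these weights as in Appendix A. Put $M=g'(K)$ and $\tilde M=\tilde g'(V)$. By Lemma 3(a) and $\lambda g'(\lambda)<1/2$,
$$M\preceq\tilde M\preceq M+\xi K^{-1}\preceq(\tfrac12+\xi)K^{-1}.\tag{13}$$

*An approximate form of (8).* We claim that
$$\rho_i\frac{w_i-c_i}{w_i}\le2\xi\chi_i+\xi(1-c_i)+\frac{\psi(\rho_i)}\xi.\tag{14}$$
For $c_i=0$, this follows from $\rho\le\xi+\psi(\rho)/\xi$, which holds for every $\rho$. Both sides are affine in $c_i$, so it remains to check $c_i=1$ when $\rho_i\ge-\xi$. In that case $\chi_i=(1-w_i)^2/w_i$. If $\rho_i\ge0$, the left side is nonpositive. Otherwise it equals
$$|\rho_i|(1-w_i+\chi_i)\le|\rho_i|(\sqrt{\chi_i}+\chi_i)\le2\xi\chi_i+\rho_i^2/\xi.$$
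This proves (14).

Considering $\lambda\ge1-\xi$ and $\lambda<1-\xi$ separately, Lemma 3(a) gives
$$\tilde g'(\lambda)(\lambda-1+2\xi)\ge\max\{g'(\lambda)(\lambda-1),\ \xi\lambda\tilde g'(\lambda)\}-\frac\xi{nd}.$$
Average (6), apply (14) and (7) with $N=\tilde M$, and use this bound on each eigenvalue of $V$. Since $\zeta/\xi\le\xi\epsilon_1$ and $1/n\le\epsilon_1$, we obtain
$$(1-2\xi)\bar\chi-a^\top\tilde Ma+z^\top Mz+\max\{\operatorname{tr}M(K-I),\ \xi\nu\}\le(1+3\xi)\epsilon_1.\tag{15}$$

*The error terms are small relative to $\epsilon$.* By (12), $q_1\ge1/2+\eta-\xi$. Using (5) and (13),
$$(1-2\xi)\bar\chi-a^\top\tilde Ma\ge\Big(1-2\xi-\frac{1/2+\xi}{q_1}\Big)\bar\chi\ge\frac\eta2\bar\chi.$$
Hence (15) gives $\bar\chi\le3\epsilon_1/\eta$ and $\nu\le2\epsilon_1/\xi$.

We have $w_i-1-\log w_i\le\min\{(1-w_i)^2/w_i,\,L\}$ and $\chi_i\ge c_i(1-w_i)^2/w_i$. Thus $\Phi(w)\le\bar\chi+L\epsilon_1$, and so $S\le4L\epsilon_1/\xi$. It follows that
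$$\frac\zeta{\xi^2}\le\frac{2\beta S}{\xi^2}\le\frac{8\xi\epsilon_1}k\le\xi\epsilon_1.$$
Substituting in (12) gives $\epsilon_1\le(1+3\xi)\epsilon$.

*Conclusion of part 1.* Put $\epsilon_2=(1+\eta)\epsilon$, so that $\epsilon_1\le\epsilon_2<1/2$. Combining (5), (13) and (15), and using $a^\top K^{-1}a\le2\bar\chi$, we get
$$a^\top(q_1K^{-1}-M)a+z^\top Mz+\operatorname{tr}M(K-I)\le(1+3\xi)\epsilon_1+4\xi\bar\chi\le\epsilon_2.$$
The left side does not increase if we replace $q_1$ by $1-\epsilon_2$ and $z$ by $\sqrt{\epsilon_1/\epsilon_2}\,z$. Lemma 1 at level $\epsilon_2$ and (4) then give
$$q_1\|\mu-x_w\|^2=\|a+\sqrt{\epsilon_1}z\|^2\le(1-\epsilon_2)\,r(\epsilon_2)^2\le q_1r(\epsilon_2)^2.$$
Returning to the original coordinates multiplies distances by $\sigma/\sqrt{1-2\xi}\le(1+\eta)\sigma$. This proves part 1.

*Part 2.* The empirical distributions before and after corruption are within total variation distance $\epsilon$. On the event of Lemma 2, $\mu'$ is therefore $(\epsilon',(1+\eta)\sigma)$-compatible with the corrupted sample. Also $\epsilon'\ge\alpha\ge1/n$. Apply part 1 to $\mu'$, add $\|\mu'-\mu\|\le\sigma\sqrt\alpha$, and take a union bound over the two failure events. ∎
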